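# The Limits of Click-Safe Online Learning to Re-Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the safety guarantee of online re-ranking can be strengthened. BubbleRank improves an initial list of $K$ items while adding at most $K/2$ incorrectly-ordered pairs to it. However, one such pair can cost almost all clicks. We require instead that every displayed list keeps a $1-\varepsilon$ fraction of the expected clicks of the initial list, and determine exactly what can then be learned. For every instance in a class that contains the position-based and cascade models, we identify *barriers* between positions, across which no safe algorithm can move an item. We also give a safe algorithm that sorts everything between the barriers. Two sharp laws follow. First, each position-based examination profile has a closed-form threshold on $\varepsilon$. Below it the worst-case regret is linear, and at or above it the regret is logarithmic. When position $k$ is examined with probability $1/k$, the threshold is $1-2\sqrt2/3\approx5.7\%$. Second, a list of any length has fewer than $(3/\varepsilon)^{1/3}$ barriers. When consecutive examination probabilities have ratio at least $q$, the worst-case fraction of the optimal reward that can be reached is $q^{(1+o(1))(3/\varepsilon)^{1/3}}$ as $\varepsilon\to0$.

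## 1 INTRODUCTION

Online learning to rank improves a list by experimenting on its users. Several algorithms learn the optimal list without knowing the click model [3, 8, 18], but they may display poor lists on the way.

Li et al. [9] addressed this with BubbleRank, which starts from a production list and exchanges only neighboring items. Its regret is logarithmic, and with high probability no displayed list has more than $K/2$ incorrectly-ordered pairs beyond the number in the production list. Shiino et al. [14] extended this guarantee to unranked items.

These guarantees count pairs, whereas the reward counts clicks. Take two positions and two items, whose examination and attraction probabilities are both $(1,\gamma)$. Exchanging the items adds one incorrect pair and keeps only a $2\gamma/(1+\gamma^2)$ fraction of the clicks. It is natural to ask whether safety can be guaranteed in clicks.

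The difficulty is that clicks confound items with positions. A rarely clicked item may be unattractive, and then promoting it is harmful. It may also be attractive but rarely examined. Telling these cases apart may require the very list whose safety is in doubt.

This paper makes four contributions. First, we prove an instance-wise lower bound: no click-safe algorithm improves on an explicit list $\mathcal R^*_\varepsilon$, at any horizon. Second, we give a click-safe algorithm that reaches $\mathcal R^*_\varepsilon$, so the bound is exact for every instance and every $\varepsilon$. Third, we find the smallest $\varepsilon$ at which an examination profile can be learned. At that same $\varepsilon$, a guarded variant of BubbleRank has logarithmic regret. Finally, we determine the worst-case loss for smaller $\varepsilon$.

## 2 BACKGROUND

This section describes the model, which follows [9, 18]. We write $[n]=\{1,\dots,n\}$, $y_+=\max\{y,0\}$, $S+i=S\cup\{i\}$, and $\|\cdot\|$ for the Euclidean norm.

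### 2.1 CLICK MODELS

A list $\mathcal R$ is an ordering of $K\ge2$ items, with item $\mathcal R(k)$ at position $k$. Exchanging positions $k$ and $k+1$ gives the list $\mathcal R^{[k]}$. The items have distinct *attraction probabilities* $\alpha(i)\in(0,1]$. The list $\mathcal R^*$ orders them by decreasing attraction, and $\mathcal V(\mathcal R)$ is the set of pairs that $\mathcal R$ and $\mathcal R^*$ order differently.

The position just below a set of items $S$ has *examination probability* $\chi(S)\in(0,1]$. We let $\chi(\mathcal R,k)=\chi(\{\mathcal R(1),\dots,\mathcal R(k-1)\})$. Position $k$ is clicked with probability $\chi(\mathcal R,k)\alpha(\mathcal R(k))$. Let $D_S(i)=\chi(S)-\chi(S+i)$ be the drop in examination caused by item $i$.

**Assumption 1.** For all $S$ and $i,j\notin S$ with $\alpha(i)>\alpha(j)$:

- B1. $D_S(j)\ge0$;
- B2. $D_S(i)\ge D_S(j)$; and
- B3. $D_S(i)/\alpha(i)\le D_S(j)/\alpha(j)$.

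In the *position-based model* (PBM) [13], $\chi(\mathcal R,k)=\chi_k$ for a profile $\chi_1\ge\dots\ge\chi_K$, and clicks are independent. Then B2 is an equality. In the *cascade model* [2], $\chi(S)=\prod_{i\in S}(1-\alpha(i))$, and B3 is an equality. Both models satisfy Assumption 1.

That $\chi$ is a set function is assumption A2 of [9]. B1 is their A3, and B2 is the forward implication of their A4. B3 is our addition, and says that correcting a neighboring pair does not lose clicks. Their A1 and A5 follow from Assumption 1 (Lemma 6).

### 2.2 STOCHASTIC CLICK BANDIT

An *instance* is a pair $(\alpha,\chi)$ satisfying Assumption 1, together with a distribution on $\{0,1\}^K$ for each list that has the above click probabilities. Clicks within a list may be dependent.

A possibly randomized algorithm is given an initial list $\mathcal R_0$ and a horizon $n$. At time $t$ it displays a list $\mathcal R_t$ and observes a fresh click vector from its distribution. Let

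$$u_k(\mathcal R)=\sqrt{\chi(\mathcal R,k)\,\alpha(\mathcal R(k))}.$$

The expected number of clicks is $r(\mathcal R)=\|u(\mathcal R)\|^2$, and the regret is $R(n)=\sum_{t=1}^n\mathbb E[r(\mathcal R^*)-r(\mathcal R_t)]$.

We write $\mathcal V_0=\mathcal V(\mathcal R_0)$, $\Delta_{\min}=\min_{i\ne j}|\alpha(i)-\alpha(j)|$, and $\alpha_{\min}=\min_i\alpha(i)$. The extreme values of $\chi$ are $\chi_{\max}$ and $\chi_{\min}$.

## 3 CLICK-SAFE RE-RANKING

Fix $\varepsilon,\delta\in(0,1)$. An algorithm is *$(\varepsilon,\delta)$-click-safe* if, in every instance and for every $\mathcal R_0$,

$$\mathbb P\big(\forall t\in[n]:\ r(\mathcal R_t)\ge(1-\varepsilon)\,r(\mathcal R_0)\big)\ge1-\delta. \tag{1}$$

This is the stage-wise constraint of [7, 10], applied to lists.

### 3.1 BARRIERS

Clicks on $\mathcal R$ bound the harm of an exchange before it is tried. For $v\in[0,1]^K$, let

$$g_k(v)=\|v\|^2-(v_k-v_{k+1})_+^2,$$

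and write $g_k(\mathcal R)=g_k(u(\mathcal R))$. By Lemma 6,

$$r(\mathcal R^{[k]})\ge g_k(\mathcal R). \tag{2}$$

The partial derivatives of $g_k$ are $2\min\{v_k,v_{k+1}\}$, $2\max\{v_k,v_{k+1}\}$, and $2v_\ell$ for the other coordinates. They all lie in $[0,2]$.

A set of *cuts* $C\subseteq[K-1]$ divides the positions into *blocks*, where cut $k$ separates positions $k$ and $k+1$. A list *crosses* cut $k$ if its set of top $k$ items differs from that of $\mathcal R_0$. It *respects* $C$ if it crosses no cut in $C$. Let $\mathcal R_C$ be the list $\mathcal R_0$ with each block sorted by decreasing attraction. We call $C$ a *barrier set* if

$$g_k(\mathcal R_C)\le(1-\varepsilon)\,r(\mathcal R_0)\quad\text{for all }k\in C. \tag{3}$$

The empty set is a barrier set, and so is any union of barrier sets (Lemma 7). Hence there is a largest one, $C_\varepsilon$. We call its elements *barriers* and define

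$$\mathcal R^*_\varepsilon=\mathcal R_{C_\varepsilon}.$$

### 3.2 ALGORITHMS

We use two algorithms to show that our lower bounds are tight. Both rely on the identity

$$\frac{u_k(\mathcal R^{[k]})}{u_k(\mathcal R)}=\sqrt{\frac{\alpha(\mathcal R(k+1))}{\alpha(\mathcal R(k))}}. \tag{4}$$

Let $\Lambda=\log(2Kn^2/\delta)>1$. Suppose that $\mathcal R$ has been displayed $s$ times, and let $\hat p$ be its empirical click rate at position $k$. We define $u_k^\pm(\mathcal R)=\sqrt{\hat p}\pm\sqrt{\Lambda/s}$, clipped to $[0,1]$, and call $\sqrt{\Lambda/s}$ the *radius* of $\mathcal R$. If $s=0$, then $u_k^-=0$ and $u_k^+=1$. Both algorithms stop after $n$ steps.

The first algorithm removes cuts one at a time.

**Algorithm 1: BlockRank** (with sample size $N$)

1. Set $C\gets[K-1]$ and $\bar{\mathcal R}\gets\mathcal R_0$. Display $\bar{\mathcal R}$ for $N$ steps. Set $U\gets(1-\varepsilon)\|u^+(\mathcal R_0)\|^2$.
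2. If some $k\in C$ has $g_k(u^-(\bar{\mathcal R}))>U$, remove one such $k$ from $C$. Otherwise go to line 6.
3. Display $\bar{\mathcal R}^{[k]}$ for $N$ steps. Join items $\bar{\mathcal R}(k)$ and $\bar{\mathcal R}(k+1)$ by an edge. Label it with the interval $\big[u_k^-(\bar{\mathcal R}^{[k]})/u_k^+(\bar{\mathcal R}),\ u_k^+(\bar{\mathcal R}^{[k]})/u_k^-(\bar{\mathcal R})\big]$ for the ratio (4). The upper end may be infinite.
4. The edges in the merged block form a spanning tree of its items. For each two of these items $i\neq j$, obtain an interval for $\sqrt{\alpha(j)/\alpha(i)}$ by multiplying the labels on the path between them, inverted as needed. If any such interval contains $1$, go to line 6.
5. Sort the merged block of $\bar{\mathcal R}$ according to these intervals. Display $\bar{\mathcal R}$ for $N$ steps and go to line 2.
6. Display $\bar{\mathcal R}$ in all remaining steps.

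The second algorithm bubbles items up as in [9], but tests an exchange only when (2) certifies it.

**Algorithm 2: GuardRank**

1. Set $\bar{\mathcal R}\gets\mathcal R_0$. Then repeat lines 2–4, which form one *round*.
2. Display $\bar{\mathcal R}$ for $K$ steps.
3. For each $k\in[K-1]$, display $\bar{\mathcal R}^{[k]}$ once if $u_k^+(\bar{\mathcal R}^{[k]})\ge u_k^-(\bar{\mathcal R})$ and
$$u_k^+(\bar{\mathcal R})-u_{k+1}^-(\bar{\mathcal R})\le\sqrt\varepsilon\,\|u^-(\bar{\mathcal R})\|. \tag{5}$$
4. If $u_k^-(\bar{\mathcal R}^{[k]})>u_k^+(\bar{\mathcal R})$ for some $k$, set $\bar{\mathcal R}\gets\bar{\mathcal R}^{[k]}$ for one such $k$.

## 4 THEORETICAL ANALYSIS

Section 4.1 states our bounds, Section 4.2 shows that both algorithms are safe, and Section 4.3 discusses the results. The theorems are proved in Sections 4.4–4.7, using the lemmas in Appendix A.

### 4.1 REGRET BOUNDS

Our main result is that barriers cannot be crossed.

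**Theorem 1.** *Fix any instance, initial list, and barrier set $C$. With probability at least $1-\delta$, an $(\varepsilon,\delta)$-click-safe algorithm displays only lists that respect $C$. In particular,*

$$R(n)\ge(1-\delta)\,n\,\big(r(\mathcal R^*)-r(\mathcal R^*_\varepsilon)\big).$$

*If the instance is a PBM, it suffices that the algorithm satisfies (1) in all PBMs.*

Barriers are the only obstacle. Let $\mu$ be the smallest positive value of $g_k(\mathcal R_C)-(1-\varepsilon)r(\mathcal R_0)$ over all $k\in C\subseteq[K-1]$, or $\infty$ if there is none. Let $\kappa=\min\{\mu,\ \Delta_{\min}\sqrt{\chi_{\min}\alpha_{\min}}\}$.

**Theorem 2.** *If $N\ge256K^2\Lambda/\kappa^2$, then with probability at least $1-\delta$, BlockRank displays $\mathcal R^*_\varepsilon$ at every time $t>(2K-1)N$.*

Next we ask which $\varepsilon$ suffices to learn $\mathcal R^*$. Let

$$\varepsilon^*(\chi)=\max_{\mathcal R,\ k\in[K-1]}\ \frac{\big(\sqrt{\chi(\mathcal R,k)}-\sqrt{\chi(\mathcal R,k+1)}\big)^2}{\chi(\mathcal R,1)+\dots+\chi(\mathcal R,k+1)}. \tag{6}$$

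**Theorem 3.**

*(a) Fix any PBM profile $\chi$ and $\varepsilon<\varepsilon^*(\chi)$. There are attraction probabilities, an initial list with $|\mathcal V_0|=1$, and $c>0$ such that, for all $n$ and $\delta$, every algorithm that satisfies (1) in all PBMs has $R(n)\ge(1-\delta)cn$.*

*(b) In any instance with $\varepsilon\ge\varepsilon^*(\chi)$, GuardRank has*

$$R(n)\le225K\Big(K^2\frac{\chi_{\max}}{\chi_{\min}}|\mathcal V_0|+1\Big)\frac{\Lambda}{\Delta_{\min}}+\delta Kn.$$

Finally, we bound the loss below the threshold. Let $\sigma_j=1^2+\dots+j^2$, and let $m$ be the largest integer with $\varepsilon\sigma_m<1$. Since $j^3/3<\sigma_j<(j+\frac12)^3/3$,

$$(3/\varepsilon)^{1/3}-\tfrac32<m<(3/\varepsilon)^{1/3}.$$

For $q\in(0,1)$, let $\beta(q,\varepsilon)$ be the infimum of $r(\mathcal R^*_\varepsilon)/r(\mathcal R^*)$ over all $K$, all initial lists, and all instances in which $\chi(\mathcal R,k+1)\ge q\,\chi(\mathcal R,k)$ for all $\mathcal R$ and $k$.

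**Theorem 4.**

*(a) In every instance, $|C_\varepsilon|\le m$. Equality holds in a PBM with $K=m+1$ where $\mathcal R_0$ is the reverse of $\mathcal R^*$.*

*(b) For all $q$ and $\varepsilon$,*

$$q^m\le\beta(q,\varepsilon)\le e^2\max\{1,\ m\log(1/q)\}^3\,q^{m-1}.$$

### 4.2 SAFETY

Safety does not depend on the conditions on $N$ and $\varepsilon$ in Theorems 2 and 3.

**Lemma 5.** *In any instance, on event $\mathcal E$ of Lemma 10, both algorithms satisfy $r(\mathcal R_t)\ge(1-\varepsilon)r(\mathcal R_0)$ and $|\mathcal V(\mathcal R_t)|\le|\mathcal V_0|+1$ for all $t$. In particular, both are $(\varepsilon,\delta)$-click-safe.*

*Proof.* On $\mathcal E$, all comparisons based on (4) are correct. So $\bar{\mathcal R}$ changes only by sorting a block or correcting a neighboring pair. This gives $|\mathcal V(\bar{\mathcal R})|\le|\mathcal V_0|$ and, by Lemma 6, $r(\bar{\mathcal R})\ge r(\mathcal R_0)$.

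Any other displayed list is some $\bar{\mathcal R}^{[k]}$, which has at most one more incorrect pair. By (2), its reward is at least $g_k(\bar{\mathcal R})$. In BlockRank, $g_k(\bar{\mathcal R})\ge g_k(u^-(\bar{\mathcal R}))>U\ge(1-\varepsilon)r(\mathcal R_0)$. In GuardRank, (5) gives $g_k(\bar{\mathcal R})\ge(1-\varepsilon)r(\bar{\mathcal R})$. ∎

### 4.3 DISCUSSION

Take $\delta=1/n$ and $N=\lceil\log^2n\rceil$. In any instance, the condition of Theorem 2 holds for large $n$. The regret of BlockRank is then within an additive $O(K^2\log^2n)$ of the lower bound in Theorem 1. So the asymptotic per-step price of click safety is exactly $r(\mathcal R^*)-r(\mathcal R^*_\varepsilon)$. BlockRank tests only neighboring exchanges, while the lower bound allows arbitrary lists. Wider exploration therefore cannot improve the final list.

The bound in Theorem 3(b) is $O(\Delta_{\min}^{-1}\log n)$ for $\delta=1/n$, and does not deteriorate as $\varepsilon$ decreases to $\varepsilon^*(\chi)$. Like the bound of BubbleRank, it is linear in $|\mathcal V_0|$ and $\chi_{\max}/\chi_{\min}$. It is larger by a factor of at most $O(K^2)$, and we do not claim that this dependence on $K$ is optimal.

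If consecutive examination probabilities have ratio at least $q$, then keeping two terms in the denominator of (6) gives

$$\varepsilon^*(\chi)\le1-\frac{2\sqrt q}{1+q}, \tag{7}$$

with equality in a PBM with $\chi_2=q\chi_1$. As $q\to1$, there are two distinct scales. Learning the optimal list requires $\varepsilon\approx(1-q)^2/8$ in the worst case. By Theorem 4(b), reaching a constant fraction of its reward requires only $\varepsilon$ of order $(1-q)^3$, and this order is necessary.

The lower bounds arise because examination is unknown. An algorithm that is given the PBM profile can estimate $\alpha$ from $\mathcal R_0$ alone. Knowing only $q$ does not circumvent Theorem 3(a), because the alternative instance used for it has a flatter profile than the true one. It also matters that (1) constrains each displayed list. An algorithm constrained only on average over its own randomization could display any list with probability $\varepsilon$.

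### 4.4 PROOF OF THEOREM 1

We build an alternative instance that looks almost the same on all lists that respect $C$, and in which every other list is unsafe.

Assume $C\ne\emptyset$, and rename the items so that $\mathcal R_C=(1,\dots,K)$. Each block is then both a set of positions and a set of items, and $\alpha$ decreases within it. Write $u_k=u_k(\mathcal R_C)$ and $x_k=\chi([k-1])$. By Lemma 7, $r(\mathcal R_C)\ge r(\mathcal R_0)>0$. So (3) forces $u_k>u_{k+1}$ for all $k\in C$.

**Rescaling the blocks.** Let $s_1=1$. Let $s_{k+1}=s_k$ for $k\notin C$, and

$$s_{k+1}=s_k\,\frac{\alpha(k)\,u_{k+1}}{\alpha(k+1)\,u_k}\quad\text{for }k\in C.$$

Put $\alpha'(k)=s_k\alpha(k)$ and $x'_k=x_k/s_k$. Since $x'_k\alpha'(k)=u_k^2$, every $k\in C$ satisfies

$$\frac{\alpha'(k+1)}{\alpha'(k)}=\frac{x'_{k+1}}{x'_k}=\frac{u_{k+1}}{u_k}<1, \tag{8}$$

and hence

$$(x'_k-x'_{k+1})\big(\alpha'(k)-\alpha'(k+1)\big)=(u_k-u_{k+1})^2. \tag{9}$$

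By (8), $1\ge\alpha'(1)>\dots>\alpha'(K)>0$. Lemma 8 provides $\chi'$ such that $(\alpha',\chi')$ satisfies Assumption 1 and has the same click probabilities as $(\alpha,\chi)$ on all lists that respect $C$.

To handle equality in (3), fix $\eta\in(0,1)$. Let $\chi''(S)=(1-\eta)\chi'(S)$ if $|S|\ge\max C$, and $\chi''(S)=\chi'(S)$ otherwise. This rescales the drops $D_S$ with $|S|\ge\max C$. The drops with $|S|=\max C-1$ stay positive and independent of the item, by Lemma 8(b) and (8). The other drops are unchanged. So $(\alpha',\chi'')$ satisfies Assumption 1.

The alternative instance has parameters $(\alpha',\chi'')$. On lists that respect $C$, it draws clicks from the original instance and deletes each click in the last block independently with probability $\eta$. On other lists, its clicks are independent. If the original instance is a PBM, so is the alternative, by Lemma 8(c).

Let $r''$ be the reward in the alternative. Let $h(\mathcal R)$ be the expected number of clicks in the last block in the original instance. Then $r''(\mathcal R)=r(\mathcal R)-\eta h(\mathcal R)$ whenever $\mathcal R$ respects $C$.

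**Every crossing list is unsafe.** Let $\mathcal R$ cross $k\in C$. Bubble sort with respect to $\alpha'$ turns $\mathcal R$ into $\mathcal R_C$, and by Lemma 6 none of its exchanges decreases $r''$. The number of items from $[k]$ in the top $k$ positions must increase. So some exchange moves an item $i\le k$ from position $k+1$ to position $k$, past an item $j>k$. Let $S$ be the set of items above them.

By Lemma 8(b), position $k+1$ has the same examination probability $y\le x'_{k+1}$ before and after this exchange, and $\chi''(S)\ge x'_k$. By (9), the exchange gains

$$\big(\chi''(S)-y\big)\big(\alpha'(i)-\alpha'(j)\big)\ge(u_k-u_{k+1})^2.$$

Lemma 7 gives $h(\mathcal R_C)\ge h(\mathcal R_0)>0$. Together with (3),

$$
\begin{aligned}
r''(\mathcal R)&\le r''(\mathcal R_C)-(u_k-u_{k+1})^2=g_k(\mathcal R_C)-\eta h(\mathcal R_C)\\
&\le(1-\varepsilon)r(\mathcal R_0)-\eta h(\mathcal R_0)<(1-\varepsilon)\,r''(\mathcal R_0).
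\end{aligned}
$$

Thus, in the alternative, a click-safe algorithm crosses a cut in $C$ with probability at most $\delta$.

**Coupling.** Run the algorithm in both instances with the same internal randomness, and with the same clicks before deletion. Unless a click is deleted, the two runs choose the same lists up to and including the first one that does not respect $C$. A click is deleted with probability at most $nK\eta$. So in the original instance a cut in $C$ is crossed with probability at most $\delta+nK\eta$. Now let $\eta\to0$.

The regret bound follows by taking $C=C_\varepsilon$, because $\mathcal R_C$ is the best list that respects $C$ (Lemma 7). ∎

### 4.5 PROOF OF THEOREM 2

We work on event $\mathcal E$ of Lemma 10. Then $\bar{\mathcal R}=\mathcal R_C$ whenever line 2 is reached. Every confidence bound used has radius at most $w=\kappa/(16K)$.

First, line 4 never exits. Let $u_{\min}=\sqrt{\chi_{\min}\alpha_{\min}}$. Every lower bound is at least $u_{\min}-2w\ge u_{\min}/2$, so $\log(u_k^+/u_k^-)\le4w/u_{\min}$. On the logarithmic scale, each edge interval has length at most $8w/u_{\min}$. Each path interval therefore has length less than $8Kw/u_{\min}\le\Delta_{\min}/2$. It contains $\frac12\log(\alpha(j)/\alpha(i))$, whose absolute value is at least $\Delta_{\min}/2$. So it does not contain $0$.

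Second, no barrier is removed. If $k\in C_\varepsilon\subseteq C$, then by Lemma 7,

$$g_k(u^-(\mathcal R_C))\le g_k(\mathcal R_C)\le g_k(\mathcal R_{C_\varepsilon})\le(1-\varepsilon)r(\mathcal R_0)\le U.$$

Third, suppose that $C\supsetneq C_\varepsilon$. Then $C$ is not a barrier set, so $g_k(\mathcal R_C)\ge(1-\varepsilon)r(\mathcal R_0)+\mu$ for some $k\in C$. The partial derivatives of $g_k$ and $\|\cdot\|^2$ are at most $2$, so

$$g_k(u^-(\mathcal R_C))\ge g_k(\mathcal R_C)-4Kw,\qquad U\le(1-\varepsilon)r(\mathcal R_0)+4Kw.$$

Since $8Kw<\mu$, line 2 removes a cut.

Hence line 6 is reached with $C=C_\varepsilon$, after at most $N+2N(K-1)$ steps. ∎

### 4.6 PROOF OF THEOREM 3

**(a)** Let $k$ attain the maximum in (6), and let $\mathcal R_0=(\mathcal R^*)^{[k]}$. Then $\mathcal R_{\{k\}}=\mathcal R_0$. Let the $k+1$ largest attraction probabilities tend to $1$ and the others to $0$, keeping them distinct. Then

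$$\frac{(u_k(\mathcal R_0)-u_{k+1}(\mathcal R_0))_+^2}{r(\mathcal R_0)}\to\varepsilon^*(\chi)>\varepsilon.$$

So $\{k\}$ is a barrier set for some such $\alpha$. Theorem 1 and Lemma 7 give the claim with $c=r(\mathcal R^*)-r(\mathcal R_0)$, which is positive because $\chi_k>\chi_{k+1}$.

**(b)** The complement of $\mathcal E$ contributes at most $\delta Kn$, so assume $\mathcal E$. A *stage* is a maximal sequence of rounds with the same base list $\bar{\mathcal R}$. Each update corrects one pair. So there are at most $|\mathcal V_0|+1$ stages, and at most $|\mathcal V_0|$ of them have $\bar{\mathcal R}\ne\mathcal R^*$. We split the regret of each step into $r(\mathcal R^*)-r(\bar{\mathcal R})$ and $r(\bar{\mathcal R})-r(\mathcal R_t)$.

For the first part, fix a stage with $\bar{\mathcal R}\neq\mathcal R^*$, and take $k$ and $\theta\le1$ from Lemma 9. Let $\tau=\lceil25\Lambda/\theta^2\rceil\le26\Lambda/\theta^2$. From round $\tau$ of the stage on, the radius of $\bar{\mathcal R}$ in line 3 is at most $w=\theta/(5\sqrt K)$. The two sides of (5) are then estimated with total error at most $(4+2\sqrt K)w\le\theta$. So (5) holds at $k$, by Lemma 9(b).

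The other condition of line 3 holds by Lemma 9(c). Thus $\bar{\mathcal R}^{[k]}$ is displayed in every such round. By round $2\tau$, both lists have radius at most $\theta/5$, and by Lemma 9(c) line 4 ends the stage.

A round has fewer than $2K$ steps, so the stage has at most $104K\Lambda/\theta^2$ steps. By Lemma 9(d) and (a), the first part contributes at most

$$\frac{104K\Lambda}{\theta^2}\cdot\frac{K^2\chi_{\max}\theta}{\sqrt{\chi_{\min}}}\le208K^3\frac{\chi_{\max}}{\chi_{\min}}\frac{\Lambda}{\Delta_{\min}}$$

in this stage.

For the second part, fix any stage and any $k$. Let $x=\chi(\bar{\mathcal R},k)$, $a=\alpha(\bar{\mathcal R}(k))$, and $b=\alpha(\bar{\mathcal R}(k+1))$. By Lemma 6, displaying $\bar{\mathcal R}^{[k]}$ contributes at most $0$ if $a<b$, and at most $x(a-b)$ if $a>b$. In the latter case,

$$d=u_k(\bar{\mathcal R})-u_k(\bar{\mathcal R}^{[k]})\ge\sqrt x\,(a-b)/2.$$

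Once $\bar{\mathcal R}^{[k]}$ has been displayed more than $16\Lambda/d^2$ times in the stage, both radii are below $d/4$, and line 3 no longer displays it. So it is displayed at most $17\Lambda/d^2$ times and contributes at most $68\Lambda/\Delta_{\min}$.

In total, the regret on $\mathcal E$ is at most

$$\Big(208K^3\frac{\chi_{\max}}{\chi_{\min}}|\mathcal V_0|+68K(|\mathcal V_0|+1)\Big)\frac{\Lambda}{\Delta_{\min}}.$$

The claim follows from $68K\le17K^3$. ∎

### 4.7 PROOF OF THEOREM 4

**Bounds for all instances.** Let $\mathcal R=\mathcal R^*_\varepsilon$ and $u=u(\mathcal R)$. The sequence $u_k$ decreases within blocks. Since $r(\mathcal R)\ge r(\mathcal R_0)$, condition (3) gives $u_k-u_{k+1}\ge\sqrt{\varepsilon r(\mathcal R)}$ at every barrier. As $u_K>0$, the $j$-th barrier $k$ from the bottom has $u_k>j\sqrt{\varepsilon r(\mathcal R)}$. Summing squares yields $r(\mathcal R)>\varepsilon r(\mathcal R)\sigma_{|C_\varepsilon|}$, so $|C_\varepsilon|\le m$.

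Let $a_k=\alpha(\mathcal R(k))$. This sequence decreases within blocks. At a barrier, $u_{k+1}<u_k$ implies $a_{k+1}<a_k/q$. One of the $k$ most attractive items is at position $k$ or lower, so

$$\alpha(\mathcal R^*(k))\le\max_{\ell\ge k}a_\ell\le q^{-m}a_k.$$

With Lemma 6(c), this gives $r(\mathcal R^*)\le q^{-m}r(\mathcal R)$.

**Examples.** For $\gamma>0$, consider the PBM

$$\chi_k=q^{k-1},\qquad\alpha(\mathcal R_0(k))=c\,(K-k+\gamma)^2/q^{k-1},$$

where $c>0$ is small enough that all attraction probabilities are below $1$. Then $u_k(\mathcal R_0)-u_{k+1}(\mathcal R_0)=\sqrt c$ for all $k$. So $[K-1]$ is a barrier set, with strict inequalities in (3), whenever

$$\varepsilon\sum_{j=0}^{K-1}(j+\gamma)^2<1. \tag{10}$$

For part (a), take $K=m+1$ and choose $\gamma$ small enough for (10). Then choose $q$ so small that attraction increases along $\mathcal R_0$.

For part (b), the upper bound is trivial if $m=1$. Otherwise take $K=m$ and $\gamma=1$. Then (10) holds, $\mathcal R^*_\varepsilon=\mathcal R_0$, and $r(\mathcal R_0)=c\sigma_m$. Let $J=\min\{m,\lceil1/\log(1/q)\rceil\}$. The reverse of $\mathcal R_0$ has reward

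$$c\,q^{1-m}\sum_{j=1}^mj^2q^{2(j-1)}\ge c\,q^{1-m}e^{-2}\sigma_J.$$

Since $\sigma_j/j^3$ decreases in $j$, we have $\sigma_m/\sigma_J\le(m/J)^3\le\max\{1,m\log(1/q)\}^3$. This proves the upper bound. Any ties in attraction can be broken by an arbitrarily small perturbation, which preserves the strict inequalities in (3). ∎

## 5 NUMERICAL EXAMPLES

This section evaluates our formulas on small PBMs. No simulation is involved.

**A barrier.** Let $\chi=(1,0.1)$, and let the attraction probabilities along $\mathcal R_0$ be $(0.36,0.9)$. The click probabilities are $(0.36,0.09)$, and an exchange raises the reward from $0.45$ to $0.936$. The rescaled instance of Section 4.4 has $\chi'=(1,0.5)$ and $\alpha'=(0.36,0.18)$. It produces the same clicks on $\mathcal R_0$, but the exchange lowers its reward to $0.36$. The better list can be reached safely if and only if $\varepsilon>0.2$.

**A cut that opens later.** Let $\chi=(1,0.5,0.1)$, with attraction probabilities $(0.36,0.18,0.9)$ along $\mathcal R_0$. The click probabilities are $(0.36,0.09,0.09)$. The exchange at cut $1$ is unsafe for $\varepsilon<1/6$, but cut $2$ can be removed for any $\varepsilon$. Sorting the lower block changes the click probabilities to $(0.36,0.45,0.018)$, and then cut $1$ can be removed as well. So $C_\varepsilon=\emptyset$ for every $\varepsilon>0$.

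**Thresholds.** BubbleRank can display a list that loses nearly a $1-\chi_2/\chi_1$ fraction of the clicks, which happens when only the top item has appreciable attraction. The table compares this loss with the threshold. In each row, (7) is an equality.

| Profile $\chi_k$ | $1-\chi_2/\chi_1$ | $\varepsilon^*(\chi)$ |
|---|---|---|
| $1/k$ | $50\%$ | $5.72\%$ |
| $1/\log_2(k+1)$ | $36.9\%$ | $2.59\%$ |
| $0.9^{k-1}$ | $10\%$ | $0.14\%$ |

## 6 RELATED WORK

The closest works are BubbleRank [9] and its extension by Shiino et al. [14]. Both constrain incorrectly-ordered pairs, and neither proves a lower bound for safe algorithms. GuardRank takes its base list and neighboring exchanges from [9], which builds on Radlinski and Joachims [12]. BatchRank [18], TopRank [8], and UniRank [3] have no safety constraint.

Conservative bandits [6, 17] constrain the cumulative reward, so they can explore after playing the baseline for long enough. The per-step constraint is due to Khezeli and Bitar [7] and Moradipari et al. [10]. Their linear bandits have convex action sets, where small perturbations of the baseline give sublinear regret for any positive tolerance. Lists admit no arbitrarily small perturbations, and Theorem 3 shows that the tolerance must then reach a threshold.

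The idea of expanding a certified safe set, and competing with its best element, is from Sui et al. [15]. In our problem that element has an explicit form, and Theorem 1 shows that no other safe method improves on it.

Swap interventions for estimating position bias are standard [5]. Chen et al. [1] show that relevance is identifiable exactly when a graph linking positions through shared items is connected. They restore connectivity with a spanning tree of swaps. Our block rescaling uses the same scale ambiguity, and BlockRank uses a similar tree. What is new here is the choice of scales that makes all crossing lists unsafe at once, its extension to list-dependent examination, and the resulting characterization.

Safety has also been studied offline. Gupta et al. [4] limit how far a policy learned from logs can depart from the logging policy. Wang et al. [16] compute the worst-case NDCG loss of a proposed list given pairwise judgments. These works concern deploying a ranker, whereas our constraint applies to the lists that collect the data.

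## 7 CONCLUSIONS

We determined how far the guarantee of BubbleRank can be strengthened from pairs to clicks. In every instance, a click-safe algorithm can sort the list between its barriers and can do no better. This yields an exact threshold for logarithmic regret and a cube-root law for the loss below it.

Several questions remain. We do not know the optimal dependence on $K$ above the threshold, or which lists can be reached without B3. It would also be interesting to characterize barriers when some items are unranked, or when queries share an examination profile.

## A LEMMAS

**Lemma 6.** *Let $a=\alpha(\mathcal R(k))$, $b=\alpha(\mathcal R(k+1))$, and $u=u(\mathcal R)$.*

*(a) If $a<b$, then $r(\mathcal R^{[k]})\ge r(\mathcal R)$. Hence $\mathcal R^*$ is optimal.*

*(b) If $a>b$, then $r(\mathcal R)-r(\mathcal R^{[k]})\le\min\{(u_k-u_{k+1})_+^2,\ \chi(\mathcal R,k)(a-b)\}$.*

*(c) $\chi(\mathcal R,\ell)\ge\chi(\mathcal R^*,\ell)$ for all $\ell$.*

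*Proof.* The exchange changes the click probabilities only at positions $k$ and $k+1$. Let $S$ be the set of items above them.

(a) We have $r(\mathcal R^{[k]})-r(\mathcal R)=b\,D_S(\mathcal R(k))-a\,D_S(\mathcal R(k+1))$, which is nonnegative by B3.

(b) Let $x=\chi(\mathcal R,k)$ and $y=\chi(\mathcal R,k+1)\le x$. Then $u_k>u_{k+1}$. By B2, $\chi(\mathcal R^{[k]},k+1)\ge y$. So the loss is at most

$$xa+yb-(xb+ya)=(x-y)(a-b)\le x(a-b).$$

Since $xb+ya\ge2\sqrt{xayb}=2u_ku_{k+1}$, the left side is also at most $(u_k-u_{k+1})^2$.

(c) Any set of $\ell-1$ items can be turned into the $\ell-1$ most attractive ones by repeatedly replacing an item with a more attractive one. By B2, no replacement increases $\chi$. ∎

**Lemma 7.** *Among the lists that respect $C$, the list $\mathcal R_C$ maximizes the expected number of clicks in every block. If $k\in C\subseteq C'$, then $g_k(\mathcal R_{C'})\le g_k(\mathcal R_C)$. Hence any union of barrier sets is a barrier set.*

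*Proof.* For the first claim, bubble sort each block. Every exchange affects only its own block, and loses no clicks by Lemma 6(a).

For the second claim, $\mathcal R_{C'}$ respects $C$, so $r(\mathcal R_{C'})\le r(\mathcal R_C)$. Both lists have the same set $T$ of top $k$ items. Item $i=\mathcal R_C(k)$ is the least attractive in its block of $C$, and that block contains $i'=\mathcal R_{C'}(k)$. So $\alpha(i)\le\alpha(i')$, and B2 gives $\chi(T\setminus\{i\})\le\chi(T\setminus\{i'\})$. Thus $u_k(\mathcal R_C)\le u_k(\mathcal R_{C'})$.

Position $k+1$ is examined with probability $\chi(T)$ in both lists, and $\mathcal R_C(k+1)$ is the most attractive item in its block. Thus $u_{k+1}(\mathcal R_C)\ge u_{k+1}(\mathcal R_{C'})$. These inequalities prove the second claim. The third follows by taking $C'$ to be the union. ∎

**Lemma 8.** *In the notation of Section 4.4, there is $\chi'$ with values in $(0,1]$ such that $(\alpha',\chi')$ satisfies Assumption 1 and:*

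*(a) $(\alpha',\chi')$ and $(\alpha,\chi)$ have the same click probabilities on lists that respect $C$;*

*(b) for $k\in C$, $\chi'(S)=x'_{k+1}$ if $|S|=k$, and $\chi'(S)\ge x'_k$ if $|S|=k-1$; and*

*(c) if $\chi(S)$ depends only on $|S|$, so does $\chi'(S)$.*

*Proof.* We project each set $S\subsetneq[K]$ to the top set of a list that respects $C$. Let $B=\{p+1,\dots,p'\}$ be the block that contains position $|S|+1$, and let $s_B$ be the common value of $s_k$ on $B$.

Remove the $p$ smallest elements of $S$ and call the rest $T$. All elements of $T$ exceed $p$. Let $\nu=|T\setminus B|$. Since $|T|<|B|$, the set $B\setminus T$ has more than $\nu$ elements. Define

$$\pi(S)=[p]\cup(T\cap B)\cup\{\text{the $\nu$ largest elements of }B\setminus T\},\qquad\chi'(S)=\frac{\chi(\pi(S))}{s_B}.$$

We have $|\pi(S)|=|S|$, which gives (c). If $[p]\subseteq S\subseteq[p']$, then $\pi(S)=S$. In a list that respects $C$, the item below $S$ lies in $B$, so the factors $s_B$ cancel. This gives (a).

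Let $k\in C$. If $|S|=k$, then $\pi(S)=[k]$. If $|S|=k-1$, then $\pi(S)=[k]\setminus\{y\}$ for some $y\in B$. Since $\alpha(y)\ge\alpha(k)$, B2 gives $\chi(\pi(S))\ge\chi([k-1])$. This proves (b).

It remains to check Assumption 1 for $D'_S(i)=\chi'(S)-\chi'(S+i)$, where $|S|\le K-2$. If $|S|=p'-1$, then $p'\in C$. By (b) and (8), $D'_S(i)$ is positive and independent of $i$, so B1–B3 hold.

Now let $|S|\le p'-2$. Let $\ell$ be the $p$-th smallest element of $S$, with $\ell=0$ if $p=0$. Let $f$ be the $(\nu+1)$-th largest element of $B\setminus T$. Adding $i\notin S$ to $S$ adds $y=\max\{i,\ell\}>p$ to $T$. There are three cases.

- If $y<f$, the $\nu$ largest elements of $B\setminus T$ do not change, and $\pi(S)$ gains $y$.
- If $f\le y\le p'$, then $y$ and the $\nu$ largest elements of $B\setminus(T+y)$ are together the $\nu+1$ largest elements of $B\setminus T$. So $\pi(S)$ gains $f$.
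- If $y>p'$, then $\nu$ increases by one, and $\pi(S)$ gains $f$.

Therefore

$$D'_S(i)=\frac{D_{\pi(S)}(\phi(i))}{s_B},\qquad\text{where }\phi(i)=\min\{\max\{i,\ell\},f\}\in B\setminus\pi(S).$$

This is nonnegative, so B1 holds.

Let $i<j$ be outside $S$, so that $\alpha'(i)>\alpha'(j)$. If $\phi(i)=\phi(j)$, the two drops are equal, and B2 and B3 hold. Otherwise $i\le\phi(i)<\phi(j)\le j$. On $B$, the function $\alpha$ is decreasing and proportional to $\alpha'$. So B2 is inherited from the original instance, and the original B3 gives

$$\frac{D'_S(i)}{\alpha'(i)}\le\frac{D'_S(i)}{\alpha'(\phi(i))}\le\frac{D'_S(j)}{\alpha'(\phi(j))}\le\frac{D'_S(j)}{\alpha'(j)}.$$

Finally, all drops are nonnegative, so $0<\chi'(S)\le\chi'(\emptyset)=\chi(\emptyset)\le1$. ∎

**Lemma 9.** *Let $\varepsilon\ge\varepsilon^*(\chi)$, $\mathcal R\ne\mathcal R^*$, and $u=u(\mathcal R)$. There are $k\in[K-1]$ and $\theta\le1$ such that:*

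*(a) $\theta\ge\sqrt{\chi_{\min}}\,\Delta_{\min}/2$;*

*(b) $u_k-u_{k+1}\le\sqrt\varepsilon\,\|u\|-\theta$;*

*(c) $u_k(\mathcal R^{[k]})\ge u_k+\theta$; and*

*(d) $r(\mathcal R^*)-r(\mathcal R)\le K^2\chi_{\max}\,\theta/\sqrt{\chi_{\min}}$.*

*Proof.* Define

$$\xi_\ell=\sqrt{\chi(\mathcal R,\ell)},\qquad b_\ell=\sqrt{\alpha(\mathcal R(\ell))},\qquad\underline b_\ell=\min_{j\le\ell}b_j,\qquad z_\ell=\xi_\ell(b_\ell-\underline b_\ell).$$

Let $\theta=\max_\ell(z_{\ell+1}-z_\ell)\le1$, and let $k$ attain the maximum.

(a) At the first $\ell$ with $b_{\ell+1}>b_\ell$, we have $z_\ell=0$ and $z_{\ell+1}=\xi_{\ell+1}(b_{\ell+1}-b_\ell)\ge\sqrt{\chi_{\min}}\,\Delta_{\min}/2$.

(b) Since $z_{k+1}>0$, we have $\underline b_{k+1}=\underline b_k$. By (6),

$$\theta=u_{k+1}-u_k+\underline b_k(\xi_k-\xi_{k+1})\le u_{k+1}-u_k+\sqrt\varepsilon\,\Big(\sum_{\ell\le k+1}\xi_\ell^2\,\underline b_k^2\Big)^{1/2}.$$

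The sum is at most $\|u\|^2$, because $\underline b_k\le b_\ell$ for all $\ell\le k+1$.

(c) Since $\xi_{k+1}\le\xi_k$,

$$\theta=\xi_{k+1}(b_{k+1}-\underline b_k)-\xi_k(b_k-\underline b_k)\le\xi_k(b_{k+1}-b_k)=u_k(\mathcal R^{[k]})-u_k.$$

(d) Let $\alpha^*_\ell=\alpha(\mathcal R^*(\ell))$, so that $\alpha^*_\ell\ge\underline b_\ell^2$ and $\sum_\ell\alpha^*_\ell=\sum_\ell b_\ell^2$. By Lemma 6(c),

$$r(\mathcal R^*)-r(\mathcal R)\le\sum_\ell\chi(\mathcal R^*,\ell)(\alpha^*_\ell-\underline b_\ell^2)\le\chi_{\max}\sum_\ell(b_\ell^2-\underline b_\ell^2)\le\frac{2\chi_{\max}}{\sqrt{\chi_{\min}}}\sum_\ell z_\ell.$$

Finally, $z_1=0$ gives $z_\ell\le(\ell-1)\theta$, and so $2\sum_\ell z_\ell\le K^2\theta$. ∎

**Lemma 10.** *Let $\mathcal E$ be the event that $u_k^-(\mathcal R)\le u_k(\mathcal R)\le u_k^+(\mathcal R)$ for all lists, positions, and times. Then $\mathbb P(\mathcal E)\ge1-\delta$. On $\mathcal E$, each bound is within twice its radius of $u_k(\mathcal R)$.*

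*Proof.* Let $\hat p$ be the mean of $s$ independent Bernoulli variables with mean $p$. Chernoff's bound and the inequality $\mathrm{kl}(y,p)\ge(\sqrt y-\sqrt p)^2$ give the classical estimate (see [11])

$$\mathbb P\big(|\sqrt{\hat p}-\sqrt p|>\sqrt{\Lambda/s}\big)\le2e^{-\Lambda}.$$

Draw $n$ independent click vectors for each list in advance. The event that $\mathcal R$ is the $j$-th distinct list displayed does not depend on the vectors drawn for $\mathcal R$. So the estimate also holds conditionally on this event. A union bound over $j\in[n]$, $s\in[n]$, and $k\in[K]$ gives failure probability at most $2Kn^2e^{-\Lambda}=\delta$. The last claim holds because each interval has length at most twice its radius. ∎
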